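# When Does Learning Deteriorate Control? Upper and Lower Tracking Error Bounds for Gaussian Process Models with Computational Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process (GP) model with more data predicts better but answers later. Dai, Lederer, Yang and Hirche (2023) bounded the resulting tracking error from above and asked whether online learning can do harm. We bound the best error attainable in their control loop from both sides. We assume a finite horizon, fixed gains, exact states, noisy labels and a correctly specified Matérn ($\nu>1$) or squared exponential prior. A memory of $N$ samples costs a computation period of $cN$ offline and $cN^2$ online, and we let $c\to0$. The best update and deletion schedule fixed in advance has error of exact order $c^{1/4}$ in every dimension, and the variance trigger of Dai et al. does no better. For the squared exponential kernel, both lose polynomially to offline training. For Matérn kernels and plants of order one or two, we find the smoothness at which offline training overtakes the best schedule. In contrast, a trigger that watches the tracking error and stores a single sample achieves $O(c\log(1/c))$. This order is optimal among all triggers that delete the oldest data first, and optimal up to a factor $\sqrt{\log(1/c)}$ under arbitrary deletion.

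**Keywords:** Gaussian processes, computational delay, event-triggered learning, data deletion, lower bounds

## 1. Introduction

Robots and vehicles often have to follow a trajectory while part of their dynamics is unknown. A common remedy is to cancel the unknown part with the posterior mean of a Gaussian process (Rasmussen and Williams, 2006). Tracking errors then vanish as the data become dense (Lederer et al., 2023). The data can also be collected during operation, with an update triggered whenever the model is too uncertain (Umlauft and Hirche, 2020).

Large data sets, however, delay every prediction. Dai et al. (2023) included this delay in the analysis. They obtained an error bound for offline models, a delay-aware variance trigger, and conditions under which the offline bound is the smaller one. Their online guarantee contains a term proportional to the noise level, which remains however fast the processor is. The extension to networked systems (Dai et al., 2026) shows that event-triggered operation can retain the guarantee of time-triggered operation. These results compare upper bounds, so they do not decide which method actually tracks better. Lower bounds are known for the number of samples needed to learn dynamics (Prajapat et al., 2025), but we know of none for this trade-off between accuracy and delay.

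Results from other areas suggest that the choice of trigger matters. Event-based sampling improves on periodic sampling by a constant factor for a noisy integrator (Åström and Bernhardsson, 2002). A learner that selects which samples to retain can estimate a mean with very little memory (Immorlica et al., 2024). Drawing a new random action whenever matters get worse is the principle of Ashby's (1952) homeostat and of run-and-tumble search (Mesquita et al., 2008). Our trigger applies this principle, with the label noise supplying the random draws.

In this work, we keep the control loop and the complexity model of Dai et al. and optimize over the data set size, the update rule and the deletion rule. Let $c$ be the time per unit of computation. Under the assumptions of Section 2, the best errors as $c\to0$ are the following.

| Strategy | Lower bound | Upper bound |
|---|---|---|
| Offline, squared exponential kernel | $c^{1/3}$ | $c^{1/3-o(1)}$ |
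| Time-triggered, any schedule | $c^{1/4}$ | $c^{1/4}$ |
| Trigger of Dai et al. (2023) | $c^{1/4}$ | – |
| Any trigger, oldest data deleted first | $c\log(1/c)$ | $c\log(1/c)$ |
| Any trigger, any deletion | $c\sqrt{\log(1/c)}$ | $c\log(1/c)$ |

Thus online learning can deteriorate the true error by an unbounded factor, and a change of trigger reverses the comparison.

Section 2 fixes the setting, and Section 3 treats the offline baseline. Section 4 contains the main results on online learning. Section 5 gives examples and Section 6 concludes. All proofs are in the appendices.

## 2. Problem Setting

Following Dai et al. (2023), we study the plant and control law
$$
\dot q_1=q_2,\ \dots,\ \dot q_m=f(x)+u,\qquad u=\dot q_{r,m}-\hat f(t)+\sum_{i=1}^m\Lambda_i(q_i-q_{r,i}).
$$
Here $q_i\in\mathbb R^n$ and $x=(q_1,\dots,q_m)\in\mathbb R^d$ with $d=mn$. A *reference* is a $C^1$ curve $x_r=(q_{r,1},\dots,q_{r,m})$ with $\dot q_{r,i}=q_{r,i+1}$ for $i<m$, $\|x_r\|\le1$ and $\|\dot x_r\|\le1$. The error $e=x-x_r$ starts at $e(0)=0$ and obeys
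$$
\dot e=Ae+Bg,\qquad g(t)=f(x(t))-\hat f(t). \tag{1}
$$
Here $B=[0\ \cdots\ 0\ I_n]^T$, and $A$ is the block companion matrix of the gains $\Lambda_i$. It is fixed and Hurwitz.

**Assumption 1.** The components of $f$ are independent samples of a centered GP with stationary kernel $\kappa$, where $\kappa(0)=1$. The kernel is squared exponential or Matérn with smoothness $\nu>1$.

Such samples are continuously differentiable, and hence Lipschitz on $\mathbb X=[-2,2]^d$. Outside $\mathbb X$ we give $f$ its value at the nearest point of $\mathbb X$. This ensures global solutions and has no effect while $\|e\|\le1$.

**Assumption 2.** States are measured exactly. A sample at $z$ has the label $y=f(z)+w$, with fresh independent noise $w\sim\mathcal N(0,\sigma_o^2I_n)$ and $\sigma_o>0$.

A *strategy* specifies a memory size $N\ge1$, at most $N$ initial inputs in $\mathbb X$, and an update rule. The initial inputs are chosen without knowledge of $f$ or the reference. At each time $t_k=k\Delta$ the rule may perform an *update*. An update first deletes stored samples, leaving at most $N-1$, and then measures and stores a sample at $x(t_k)$. We distinguish three classes.

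- An *offline* strategy never updates.
- A *time-triggered* strategy fixes all updates and deletions in advance. The schedule may be aperiodic and may depend on the reference.
- An *event-triggered* strategy decides by arbitrary measurable functions of the reference and all past observations. It is *oldest-first* if the retained samples are always the most recent ones.

**Assumption 3.** Let $\mu_k$ be the posterior mean after the decision at $t_k$. The compensation is
$$
\hat f(t)=\mu_k(x(t_k))\quad\text{for }t\in[t_{k+1},t_{k+2}), \tag{2}
$$
and $\hat f=0$ on $[0,t_1)$. The period is $\Delta=cN$ for offline strategies and $\Delta=cN^2$ otherwise.

These are the complexities used by Dai et al. We run the loop at its worst-case computation time, so every online period is long enough for an update. Our lower bounds use the first period only through the fact that $\hat f$ is constant there. They therefore persist under a warm start.

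Fix $\delta\in(0,1)$. A strategy *achieves* $\varepsilon\le1$ if, for every reference, the event
$$
\mathcal E=\Big\{\sup_{0\le t\le1}\|e(t)\|\le\varepsilon\Big\}
$$
has probability at least $1-\delta$ over $f$ and the noise. Our goal is to determine the infimum of the achievable $\varepsilon$ in each class. We denote these infima by $e_{\rm off}$, $e_{\rm time}$ and $e_{\rm event}$, and by $e_{\rm old}$ for oldest-first strategies. Statements about them are for sufficiently small $c$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $m,n,A,\kappa,\sigma_o,\delta$.

The bounds concern the compensation (2). Other controllers can estimate $f$ from differences of exact states, as in time-delay control (Youcef-Toumi and Ito, 1990), and we make no claim about them.

## 3. Tracking Accuracy of Offline Trained Models

### 3.1. Gaussian Process Regression

For one component of $f$, inputs $z_1,\dots,z_N$ and labels $y$, the posterior mean and variance are
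$$
\mu(x)=\kappa_x^T(K+\sigma_o^2I)^{-1}y,\qquad \sigma^2(x)=1-\kappa_x^T(K+\sigma_o^2I)^{-1}\kappa_x,
$$
where $K_{ij}=\kappa(z_i-z_j)$ and $(\kappa_x)_i=\kappa(x-z_i)$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$. The following standard inequality limits what the labels can reveal.

**Lemma 1.** *Under Assumptions 1 and 2, consider one component of $f$ and deterministic inputs. For every finite measure $\pi$ on $\mathbb X$, nonzero $\psi\in\mathcal H$ and $a\in\mathbb R^N$,*
$$
\mathbb E\Big(\int f\,d\pi-a^Ty\Big)^2\ge\frac{(\int\psi\,d\pi)^2}{\|\psi\|_{\mathcal H}^2+\sigma_o^{-2}\sum_i\psi(z_i)^2}.
$$
*In particular, $\sigma^2(x)\ge\sigma_o^2/(N+\sigma_o^2)$.*

### 3.2. The Accuracy-Delay Trade-Off

The plant responds to integrals of the model error along the reference. Applying Lemma 1 to these integrals, with the bump functions of classical nonparametric lower bounds (Stone, 1980), leads to our baseline.

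**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) For a Matérn kernel, $c^{1/(3+n/\nu)}\lesssim e_{\rm off}\lesssim c^{1/(3+mn/\nu)}$. These bounds match for $m=1$.*

*(b) For a Matérn kernel and $m=2$,*
$$
c^{1/(3+\alpha)}\lesssim e_{\rm off}\lesssim\big(c\log(1/c)\big)^{1/(3+\alpha)},\qquad \alpha=\max\Big\{\frac{3n}{2\nu},\frac{4n-2}{2\nu+1}\Big\}.
$$

*(c) For the squared exponential kernel, $c^{1/3}\lesssim e_{\rm off}\le c^{1/3-o(1)}$.*

Accuracy $\varepsilon$ requires $N\gtrsim\varepsilon^{-2}$ samples to average out the noise, and it requires a delay $cN\lesssim\varepsilon$. No amount of smoothness can therefore raise the exponent above $1/3$.

## 4. Tracking Accuracy of Online Learning

An online model only has to be accurate near the current state, but it pays more for each stored sample. We first settle this trade-off for schedules. We then construct a better trigger, bound all triggers from below, and compare the classes.

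### 4.1. Time-Triggered and Variance-Triggered Updates

**Theorem 3.** *Let Assumptions 1–3 hold. Every time-triggered strategy that achieves $\varepsilon$ satisfies*
$$
\varepsilon\gtrsim\min\{N^{-1/2},\ N^{-1}+\Delta^{1/2}\}. \tag{3}
$$
*Moreover, $e_{\rm time}\asymp c^{1/4}$. This order is attained by starting without data, updating in every period and keeping the latest $N=\lceil c^{-1/4}\rceil$ samples.*

The optimal window has posterior standard deviation at least of order $c^{1/8}$, which is far larger than its tracking error. The plant itself averages the noise of about $1/\Delta$ samples, leaving $\Delta^{1/2}$. It cannot average out the shrinkage toward the prior mean, which is of order $1/N$. Balancing these two terms gives the exponent $1/4$.

The trigger of Dai et al. (2023, Theorem 3) is not a schedule. It compares a prediction error bound, which increases with $\sigma(x(t_k))$, to a threshold. Every admissible threshold is at least the value of that bound at $\sigma=\sigma_o$. The next result therefore applies to it.

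**Proposition 4.** *Let Assumptions 1–3 hold. Suppose an event-triggered strategy updates only when the stored data give $\sigma(x(t_k))\ge\sigma_o$. If it achieves $\varepsilon$, then $\varepsilon\gtrsim\max\{N^{-1/2},c^{1/4}\}$, whatever its initial inputs and deletion rule.*

For fixed memory, the error of that trigger thus does not vanish as the processor becomes faster.

### 4.2. An Event Trigger with a Single Sample

Let $P$ solve $A^TP+PA=-I$, and define the sliding variable
$$
s=Ge,\qquad G=(B^TPB)^{-1}B^TP.
$$
We take $N=1$ and update at $t_0$. For $k\ge1$, we update at $t_k$ if and only if
$$
\|s(t_k)\|>\|s(t_{k-1})\|\quad\text{and there was no update at }t_{k-1}. \tag{4}
$$
The second condition lets a new sample reach the plant before it is judged.

**Theorem 5.** *Let Assumption 2 hold and let $\kappa$ be as in Assumption 1. Let $f$ be any fixed function whose norm and Lipschitz constant on $\mathbb X$ are at most $F$. There is a constant $C=C(F,m,n,A,\kappa,\sigma_o)$ with the following property. For every reference and all $T\ge1$, $\Delta\le1$ and $\delta\in(0,1)$, the compensation (2) with trigger (4) satisfies*
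$$
\sup_{0\le t\le T}\|e(t)\|\le C\Delta\log\frac{2T}{\delta\Delta}
$$
*with probability at least $1-\delta$, provided the right side is at most one. In particular, $e_{\rm event}\le e_{\rm old}\lesssim c\log(1/c)$ under Assumptions 1–3.*

A sample whose noise pushes $s$ outward is replaced after two periods, while one that pushes inward is kept as long as it helps. The trigger needs no threshold, variance or Lipschitz constant. As in sliding mode control, the price is a chattering input. We have not optimized $C$, and it can be large.

### 4.3. Lower Bounds for Arbitrary Triggers and Data Deletion

**Theorem 6.** *Under Assumptions 1–3,*
$$
e_{\rm event}\gtrsim c\sqrt{\log(1/c)}\qquad\text{and}\qquad e_{\rm old}\gtrsim c\log(1/c).
$$
*Both bounds hold already for the reference $x_r\equiv0$, and even if the update rule is told $f$.*

Hence $e_{\rm old}\asymp c\log(1/c)$, and one stored sample is order-optimal among oldest-first strategies. The additive noise term in the guarantee of Dai et al. can be removed by changing the trigger. With fixed memory, however, no trigger achieves $O(\Delta)$.

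### 4.4. Offline versus Online Learning

Comparing the exponents in Theorems 2, 3 and 5 and Proposition 4 gives the following result. Put $\nu_*=n$ for $m=1$ and $\nu_*=\max\{3n/2,\,2n-3/2\}$ for $m=2$.

**Corollary 7.** *Let Assumptions 1–3 hold and let $c\to0$.*

1. *Suppose the kernel is squared exponential, or Matérn with $m\le2$ and $\nu>\nu_*$. Then $e_{\rm time}/e_{\rm off}\to\infty$. The same holds for the best strategy covered by Proposition 4.*
2. *For a Matérn kernel with $m\le2$ and $\nu<\nu_*$, we have $e_{\rm time}/e_{\rm off}\to0$.*
3. *In every case, $e_{\rm old}/\min\{e_{\rm off},e_{\rm time}\}\to0$.*

*For Matérn kernels with $m\ge3$, conclusion 1 holds if $\nu>mn$, and conclusion 2 holds if $\nu<n$.*

These statements compare optimal errors, whereas Corollary 5 of Dai et al. compares two guarantees. Their analysis suggests that online learning pays off only when offline models are poor. By conclusion 3, a suitable trigger beats every offline model once the processor is fast enough.

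## 5. Examples

The table evaluates the exponent of $c$ in the optimal error for second-order plants, ignoring factors $c^{o(1)}$. Larger is better. The first row has the dimensions and kernel family of the simulation in Dai et al. (2023).

| $n$ | Kernel | Offline | Time-triggered | Event-triggered |
|---|---|---|---|---|
| 1 | Squared exponential | 1/3 | 1/4 | 1 |
| 1 | Matérn 5/2 | 5/18 | 1/4 | 1 |
| 2 | Matérn 5/2 | 5/21 | 1/4 | 1 |
| 7 | Matérn 5/2 | 3/22 | 1/4 | 1 |

With a Matérn 5/2 prior, scheduled learning is asymptotically harmful for one degree of freedom and helpful for two or more.

## 6. Conclusions

In the delayed loop (2), the update rule determines the order of the tracking error. The best schedule reaches $c^{1/4}$ and loses to offline training for smooth priors. A single sample with trigger (4) reaches $c\log(1/c)$, which no oldest-first strategy improves in order. We leave open the factor $\sqrt{\log(1/c)}$ under arbitrary deletion and the critical smoothness for $m\ge3$. We also do not know whether variance triggers with thresholds below $\sigma_o$ can beat $c^{1/4}$.

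## Appendix A. Common Tools

Write $\phi(x)=\kappa(\cdot-x)$. Since $\kappa$ is $C^2$, there is a constant $\ell$ with $\|\phi(x)-\phi(x')\|_{\mathcal H}\le\ell\|x-x'\|$. Let $\|\cdot\|_L$ denote the supremum norm plus the Lipschitz constant on $\mathbb X$. For a random variable, let $\|Z\|_2=(\mathbb EZ^2)^{1/2}$. In all lower bound proofs, $f,\mu,g,w$ denote first components.

**Proof of Lemma 1.** Put $\zeta=\int\phi\,d\pi-\sum_ia_i\phi(z_i)$. The mean squared error equals $\|\zeta\|_{\mathcal H}^2+\sigma_o^2\|a\|^2$. Apply Cauchy–Schwarz to $\int\psi\,d\pi=\langle\psi,\zeta\rangle+\sum_ia_i\psi(z_i)$. For the last claim, take $\psi=\phi(x)$ and the point mass at $x$. ∎

**(A1) Error and integrated mismatch.** For $0\le t'\le t\le1$,
$$
\Big\|\int_{t'}^tg\Big\|\lesssim\sup_{[0,t]}\|e\|,\qquad \|e(t)\|\lesssim\sup_{\tau\le t}\Big\|\int_0^\tau g\Big\|.
$$
The first bound follows by integrating the last block row of (1). The second follows by integrating by parts in the variation of constants formula.

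**(A2) Lipschitz constants.** The fields $f$ and $\nabla f$ are continuous and Gaussian, so $\mathbb E\|f\|_L<\infty$ (Adler and Taylor, 2007). For deterministic inputs, $\mu$ is a conditional expectation of $f$. Jensen's inequality then gives $\mathbb E\|\mu\|_L\le\mathbb E\|f\|_L$.

**(A3) Anti-concentration.** If $Z$ is centered Gaussian and $\mathbb P(\mathcal E)\ge1-\delta$, then $\|Z\|_2\lesssim\mathbb E[1_{\mathcal E}|Z|]$. Indeed, $|Z|<(1-\delta)\|Z\|_2/2$ has probability at most $(1-\delta)/2$.

**(A4) Local averaging.** If $x$ and all $M$ stored inputs lie in a set of diameter $\rho$, then
$$
\Big|\mu(x)-\frac{\sum_iy_i}{M+\sigma_o^2}\Big|\lesssim\rho^2\sqrt M\,\|y\|.
$$
To see this, let $a^0$ have all entries equal to $1/(M+\sigma_o^2)$. All kernel values involved lie in $[1-\ell^2\rho^2/2,1]$. Each entry of $\kappa_x-(K+\sigma_o^2I)a^0$ therefore has modulus at most $\ell^2\rho^2/2$. Now use $\|(K+\sigma_o^2I)^{-1}\|\le\sigma_o^{-2}$.

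**(A5) Small error forces small delay.** For each $\Delta_0\in(0,1/4]$, the accuracies achievable with $\Delta\ge\Delta_0$ are bounded away from zero. Indeed, fix an injective reference and put
$$
Z=\int_0^{\Delta_0/2}f(x_r)\,dt-\int_{\Delta_0/2}^{\Delta_0}f(x_r)\,dt.
$$
Since $\hat f$ is constant on $[0,\Delta_0)$, (A1) gives $|Z|\lesssim(1+\|f\|_L)\varepsilon$ on $\mathcal E$. By (A2) and (A3), $\|Z\|_2\lesssim\varepsilon$. But $\|Z\|_2>0$, because $Z$ integrates $f$ against a nonzero signed measure and $\kappa$ has a positive spectral density.

In lower bounds we may thus assume that $\varepsilon$ and $\Delta$ are below any fixed constants. With $\bar k=\lfloor1/\Delta\rfloor$, we then have $[1/4,3/4]\subset[t_1,t_{\bar k}]$. For online strategies we also have $N\le c^{-1/2}$.

## Appendix B. Proof of Theorem 2

For a Matérn kernel, $\mathcal H$ is the Sobolev space $H^\beta(\mathbb R^d)$ with $\beta=\nu+d/2$, up to equivalence of norms (Wendland, 2005). For the squared exponential kernel, $\mathcal H$ embeds continuously in every such space.

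### B.1. Lower bounds

Suppose $\varepsilon$ is achieved. For any reference, define the centered Gaussian variable
$$
Z=\int_{t_1}^{t_{\bar k}}f(x_r)\,dt-\Delta\sum_{k=0}^{\bar k-2}\mu(x_r(t_k)).
$$
On $\mathcal E$, (A1) gives $|Z|\lesssim(1+\|f\|_L+\|\mu\|_L)\varepsilon$. Hence $\|Z\|_2\lesssim\varepsilon$ by (A2) and (A3). Constant references give $\sigma(z)\lesssim\varepsilon$ at every rest state $z=(q,0,\dots,0)$ with $\|q\|\le1$. Lemma 1 then gives $N\gtrsim\varepsilon^{-2}$.

*The delay.* Fix a smooth reference joining two distinct rest states $z$ and $z'$. The curve $\varphi=f\circ x_r$ is continuously differentiable in mean square. Uniformly in $k$, and in $\|\cdot\|_2$,
$$
\int_{t_{k+1}}^{t_{k+2}}\varphi\,dt-\Delta\varphi(t_k)=\tfrac32\Delta^2\dot\varphi(t_k)+o(\Delta^2).
$$
Summing and conditioning on the labels gives $\mathbb E[Z\mid y]=\frac32\Delta(\mu(z')-\mu(z))+o(\Delta)$, uniformly over strategies. Therefore
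$$
\|Z\|_2\ge\tfrac32\Delta\big(\|f(z')-f(z)\|_2-\sigma(z)-\sigma(z')\big)-o(\Delta)\gtrsim\Delta.
$$
So $\varepsilon\gtrsim cN$. Together with $N\gtrsim\varepsilon^{-2}$, this proves the lower bound in (c).

*The sample size for Matérn kernels.* Suppose that for every small $h$ there are $\gtrsim h^{-a}$ functions $0\le\psi\le1$ with disjoint supports and $\|\psi\|_{\mathcal H}^2\lesssim h^{-b}$. Suppose also that each has a reference with $\int_{1/4}^{3/4}\psi(x_r)\,dt\gtrsim1$.

One of the supports contains $O(Nh^a)$ inputs, so Lemma 1 gives $\varepsilon^{-2}\le C(h^{-b}+Nh^a)$. Choosing $h^{-b}=\varepsilon^{-2}/(2C)$ yields $N\gtrsim\varepsilon^{-2-2a/b}$. Hence
$$
\varepsilon\gtrsim c^{1/(3+2a/b)}.
$$
We exhibit three such families. Let $0\le\chi\le1$ be smooth, supported in the unit ball and equal to one on the ball of radius $1/2$.

1. *Rest states.* Take $\psi=\chi((\cdot-z)/h)$ for rest states $z$ on a grid of mesh $3h$. This gives $(a,b)=(n,2\nu)$ and proves the lower bound in (a).

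2. *Small oscillations, $m=2$.* Use the same bumps at grid points $z=(q,v)$ with $\|q\|\le1/2$ and $\|v\|\le\sqrt h$. Fix a smooth periodic function $\omega$ with $\omega(\tau)=\tau$ near zero and $|\omega''|\le1/2$. For small $h$, the position curve $q+\sqrt h\,\omega(t/\sqrt h)\,v$ defines a reference. Its state spends a fixed fraction of each period within $h/2$ of $z$. This gives $(a,b)=(3n/2,2\nu)$.

3. *Straight motions, $m=2$.* Write positions as $(p,q')\in\mathbb R\times\mathbb R^{n-1}$. Take the position curves $(0,q^0)+tv^0$ with $\|q^0\|\le1/4$, $\|v^0\|\le1/2$, and $v^0=(v^0_1,v^0_\perp)$ with $v_1^0\in[1/8,1/4]$. Let $(q^0,v^0)$ range over a grid of mesh $3h$, and put
$$
\psi(p,q',v)=\chi(p)\,\chi\big(h^{-1}(q'-q^0-p\,v^0_\perp/v_1^0,\ v-v^0)\big).
$$
The supports are disjoint, and $\psi=1$ along its reference. Up to a bounded shear, $\psi$ has width $h$ in $2n-1$ directions and unit width in one. Thus $\|\psi\|^2_{\mathcal H}\lesssim h^{2n-1-2\beta}$, and $(a,b)=(2n-1,2\nu+1)$.

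The last two families prove the lower bound in (b).

### B.2. Upper bounds

Partition $[-1,1]^d$ into cubes $Q$ with sides $h_Q\le1$. On each cube, place a scaled tensor grid with $\lceil\beta\rceil+1$ nodes per axis, and measure each node $\lceil h_Q^{-2\nu}\rceil$ times. Then $N\lesssim\sum_Qh_Q^{-2\nu}$.

Let $\mathcal I$ denote piecewise polynomial interpolation at these nodes. On the unit cube, the $H^\beta$ distance from a function to the polynomials of degree less than $\beta$ is at most a constant times its $H^\beta$ seminorm. This is the Bramble–Hilbert lemma, which also holds for fractional $\beta$ (Dupont and Scott, 1980). Sobolev embedding and scaling give
$$
\sup_Q|\psi-\mathcal I\psi|\lesssim h_Q^\nu|\psi|_{H^\beta(Q)},\qquad\text{where}\quad\sum_Q|\psi|^2_{H^\beta(Q)}\lesssim\|\psi\|_{\mathcal H}^2.
$$

Estimate $\int f\,d\pi$ by integrating the interpolant of the averaged labels. Without noise, the mean squared error is $\sup_{\|\psi\|_{\mathcal H}\le1}(\int(\psi-\mathcal I\psi)\,d\pi)^2$. By Cauchy–Schwarz, this is $O(\sum_Qh_Q^{2\nu}\pi(Q)^2)$. The noise is independent across cubes and contributes at most the same order. Since the posterior mean minimizes the mean squared error,
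$$
\mathbb E\Big\|\int(f-\mu)\,d\pi\Big\|^2\lesssim\sum_Qh_Q^{2\nu}\pi(Q)^2. \tag{5}
$$

Let $\tau_Q$ be the supremum, over references, of the time spent in $Q$ during $[0,1]$. Suppose that
$$
h_Q^{2\nu}\tau_Q\lesssim\varepsilon^2\quad\text{for all }Q. \tag{6}
$$
By (5), the Gaussian process $Y(t)=\int_0^t(f-\mu)(x_r)$ satisfies $\mathbb E\|Y(t)-Y(t')\|^2\lesssim\varepsilon^2|t-t'|$. The Sudakov–Fernique inequality says that a centered Gaussian process with smaller increment variances has a smaller expected supremum (Adler and Taylor, 2007). Comparing each component with Brownian motion gives $\mathbb E\sup\|Y\|\lesssim\varepsilon$.

By Markov's inequality and (A2), with probability $1-\delta$ we have $\sup\|Y\|\lesssim\varepsilon$ and $\|f\|_L+\|\mu\|_L\lesssim1$. While $\|e\|\le1$, the speed of $x$ is then bounded, so $g=\dot Y+O(\|e\|+\Delta)$ after $t_1$. By (A1), $\|e(t)\|\lesssim\varepsilon+\Delta+\int_0^t\|e\|$. Gronwall's inequality shows that the strategy achieves $O(\varepsilon+cN)$ whenever this quantity is small.

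Cubes of equal side $h_0\asymp\varepsilon^{1/\nu}$ satisfy (6) with $N\lesssim\varepsilon^{-2-d/\nu}$. Optimizing $\varepsilon$ proves the upper bound in (a). For the squared exponential kernel the argument applies with every $\nu$, which proves (c).

For (b), write states as $(q,v)$ and choose powers of two $h_0\asymp\varepsilon^{1/\nu}$ and $r_0\asymp\sqrt{h_0}$. Use cubes of side $h_0$ where $\|v\|_\infty\le r_0$. On each shell $r<\|v\|_\infty\le2r$, for $r=r_0,2r_0,\dots,1/2$, use a dyadic side
$$
h_r\asymp(\varepsilon r)^{2/(2\nu+1)}.
$$
This is $O(r^2)$, so we can take $h_r\le r$.

To check (6) on a shell, split $[0,1]$ into $2/r$ intervals of length $r/2$. If a reference visits $Q$ during one of them, its velocity in some fixed direction stays at least $r/2$ throughout that interval, because $\|\dot v\|\le1$. It therefore spends $O(h_r/r)$ of the interval in $Q$. Thus $\tau_Q\lesssim h_r/r^2$, and (6) holds.

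A shell costs $O(r^nh_r^{-2n-2\nu})$ samples. Up to constants this is a power of $r$, so it is largest at an endpoint. The two endpoints give $\varepsilon^{-2-3n/(2\nu)}$ and $\varepsilon^{-2-(4n-2)/(2\nu+1)}$, and the first also bounds the cost of the core. Hence $N\lesssim\varepsilon^{-2-\alpha}\log(1/\varepsilon)$. Optimizing $\varepsilon$ proves (b). ∎

## Appendix C. Proof of Theorem 3

### C.1. Lower bound

Take $x_r\equiv0$, so that $x=e$. Although the schedule is fixed, the online inputs depend on earlier noise. We first show that this dependence has little effect.

Let $\mu_k^0$ be the posterior mean obtained by replacing each stored online sample $(x_i,f(x_i)+w_i)$ by $(0,f(0)+w_i)$. Its inputs are deterministic. We claim that for $k\le\bar k$,
$$
\mathbb E\big[1_{\mathcal E}|\mu_k(x(t_k))-\mu_k^0(0)|\big]\lesssim\varepsilon(1+\sqrt N\varepsilon). \tag{7}
$$

Let $S$ index the stored online samples, and put $M=|S|$, $x=x(t_k)$ and $r=f-\mu_k^0$. If $M=0$, then (7) follows from (A2). Otherwise, define
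$$
\Gamma=\sigma_o^2I+\sum_i\phi(x_i)\otimes\phi(x_i),
$$
summing over all stored samples. The normal equation is $\Gamma\mu_k=\sum_iy_i\phi(x_i)$. Subtract the normal equation of $\mu_k^0$. The initial samples cancel, leaving
$$
\Gamma(\mu_k-\mu_k^0)=\sum_{i\in S}(r(x_i)-r(0))\phi(x_i)+V,\qquad V=\sum_{i\in S}(r(0)+w_i)(\phi(x_i)-\phi(0)).
$$

Put $\psi=\Gamma^{-1}\phi(x)$, so that $\psi(x)=\sigma_o^2\|\psi\|_{\mathcal H}^2+\sum_i\psi(x_i)^2$. On $\mathcal E$, each $i\in S$ satisfies $\psi(x)\le|\psi(x_i)|+2\ell\varepsilon\|\psi\|_{\mathcal H}$. Averaging over $S$ gives $\sqrt{\psi(x)}\le M^{-1/2}+2\ell\varepsilon/\sigma_o$. Pairing the preceding display with $\psi$ and using Cauchy–Schwarz, we obtain on $\mathcal E$
$$
|\mu_k(x)-\mu_k^0(x)|\lesssim(M^{-1/2}+\varepsilon)\big(\sqrt M\varepsilon\|r\|_L+\|V\|_{\mathcal H}\big). \tag{8}
$$

The data of $\mu_k^0$ contain $M$ observations at zero, so $\|r(0)\|_2\le\sigma_o/\sqrt M$. The set $S$ is deterministic, and $w_i$ is independent of everything that precedes it, including $x_i$. The terms
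$$
1_{\{\|x_i\|\le\varepsilon\}}\,w_i\,(\phi(x_i)-\phi(0)),\qquad i\in S,
$$
are therefore orthogonal martingale differences in $\mathcal H$. These two facts give $\mathbb E[1_{\mathcal E}\|V\|_{\mathcal H}]\le2\ell\sigma_o\varepsilon\sqrt M$. Now (8) and (A2) imply (7).

Consider the centered Gaussian variable
$$
Z=\Delta\sum_{k=0}^{\bar k-2}\big(f(0)-\mu_k^0(0)\big).
$$
By (A1)–(A3) and (7), $\|Z\|_2\lesssim\varepsilon(1+\sqrt N\varepsilon)$.

We bound $\|Z\|_2$ from below in two ways. First, $Z$ is the error of a linear estimate of $(t_{\bar k}-t_1)f(0)$ from at most $N+1/\Delta$ labels. Lemma 1 gives $\|Z\|_2\gtrsim(N+1/\Delta)^{-1/2}$. Second, each residual is orthogonal to its own posterior mean, so
$$
\|Z\|_2\ge\mathbb E[Zf(0)]=\Delta\sum_k\|f(0)-\mu_k^0(0)\|_2^2\gtrsim1/N.
$$

Either $\varepsilon\ge N^{-1/2}$, or these bounds give $\varepsilon\gtrsim N^{-1}+\min\{N^{-1/2},\Delta^{1/2}\}$. This proves (3). Finally, $N^{-1/2}\ge c^{1/4}$ by (A5), and $N^{-1}+\sqrt c\,N\ge2c^{1/4}$.

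### C.2. Upper bound

For $N=\lceil c^{-1/4}\rceil$ we have $N^{-2}\le\Delta\le16N^{-2}$. Let $W_k=\{\max(0,k-N+1),\dots,k\}$ be the window at $t_k$. For a large constant $F$, with probability $1-\delta$ the following hold for all $k\le1/\Delta$:
$$
\|f\|_L\le F,\qquad\sum_{i\in W_k}\|w_i\|^2\le F^2|W_k|,\qquad\Big\|\sum_{i\le k}w_i\Big\|\le F\Delta^{-1/2}.
$$
The first bound follows from (A2), and the third from Kolmogorov's maximal inequality. By Chernoff's bound, the second fails with probability at most $\sum_{M\ge1}e^{-\lambda M}+N^2e^{-\lambda N}$, where $\lambda\to\infty$ as $F\to\infty$.

On this event, the labels in each window have root mean square at most $2F$. We show by induction that $\|\hat f\|\le3F$. If this holds before $t_k$, then $x$ has bounded speed up to $t_k$ by (1). The inputs in $W_k$ then have diameter $O(N\Delta)=O(1/N)$, and (A4) gives
$$
\mu_k(x(t_k))=\frac{\sum_{i\in W_k}y_i}{|W_k|+\sigma_o^2}+O(1/N).
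$$
For large $N$ this has norm at most $3F$, which completes the induction.

For $k\ge N$ and $t\in[t_{k+1},t_{k+2})$, it follows that
$$
g(t)=-\frac{\sum_{i\in W_k}w_i}{N+\sigma_o^2}+O(1/N).
$$
Summed over consecutive $k$, the numerators split into $N$ sums of consecutive noise terms. Each has norm at most $2F\Delta^{-1/2}$. Their contribution to $\int_0^tg$ is therefore at most $2F\Delta^{1/2}$. The first $N+1$ periods and a final incomplete period contribute $O(N\Delta)$. By (A1), $\sup\|e\|\lesssim1/N\le c^{1/4}$. ∎

## Appendix D. Proof of Theorem 5

Constants in this appendix depend only on $F,m,n,A,\kappa,\sigma_o$.

*Reduction to $s$.* The vector $r=e-Bs$ satisfies $B^TPr=0$. Hence
$$
\tfrac{d}{dt}\,r^TPr=2r^TPAe=-\|r\|^2+2r^TPABs.
$$
Since $r(0)=0$, there is a constant $C_s$ with $\|e(t)\|\le C_s\sup_{[0,t]}\|s\|$ for all $t$. Also, $\dot s=GAe+g$.

*Phases.* Let $0=k_0<k_1<\cdots$ be the update indices, so that $k_{j+1}\ge k_j+2$. Let sample $j$ have input $x^j$ and noise $w_j$. It acts during *phase* $j$, the interval $[t_{k_j+1},t_{k_{j+1}+1})\cap[0,T]$. With $\rho=1/(1+\sigma_o^2)$, its posterior mean is
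$$
\rho\,\kappa(x-x^j)\,(f(x^j)+w_j).
$$
Put $b=\|GA\|+2F$. During phase $j$ we have $\|\dot s\|\le b+\|w_j\|$ as long as $\|e\|\le1$. Define
$$
R_j=\|s(t_{k_j+1})\|/\Delta,\qquad U_j=R_j+2b+2\|w_j\|.
$$
Because of the delay, $x^j$ and $s(t_{k_j+1})$ are determined by $w_0,\dots,w_{j-1}$. For small $\Delta$ we have $R_0\le b$.

By (4), $\|s(t_k)\|$ is nonincreasing for $k_j+1\le k\le k_{j+1}-1$. Every time in phase $j$ is at most $2\Delta$ after one of these instants. As long as $\|e\|\le1$, we therefore have
$$
\|s\|\le\Delta U_j\ \text{ in phase }j,\qquad R_{j+1}\le U_j. \tag{9}
$$

Below we choose a constant $\eta\in(0,1)$ and a level $U$ such that
$$
C_s\Delta U<\eta,\qquad\Delta(1+U)\le\eta. \tag{10}
$$
If $U_0,\dots,U_j\le U$, then $\|e\|\le C_s\Delta U$ through phase $j$. Indeed, (9) gives this bound up to the first time at which $\|e\|=\eta$, so by (10) that time is not reached.

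*Helpful samples.* Let $\theta_j$ be the unit vector along $s(t_{k_j+1})$, or a fixed unit vector if $s(t_{k_j+1})=0$. Call sample $j$ *helpful* if
$$
\|(1-\rho)f(x^j)-\rho w_j+\theta_j\|\le1/8.
$$
This confines $w_j$ to a ball of fixed radius with bounded center. Given the past, it has probability at least a constant $p>0$, and it implies $\|w_j\|\lesssim1$.

Suppose that sample $j$ is helpful, that $U_0,\dots,U_j\le U$, and that phase $j+1$ begins before $T$. Consider times in phase $j$ with $\tau=t-t_{k_j+1}\le R_j\Delta/2$. By (10), all states since $t_{k_j}$ lie within $3\eta$ of $x^j$. Thus
$$
\dot s=(1-\rho)f(x^j)-\rho w_j+O(\eta).
$$
Fix $\eta$ so small that this gives $\|\dot s+\theta_j\|\le1/4$. Integration yields
$$
\|s-(R_j\Delta-\tau)\theta_j\|\le\tau/4\le(R_j\Delta-\tau)/4.
$$
Consequently $s^T\dot s\le-\frac7{16}(R_j\Delta-\tau)\le0$.

The trigger therefore does not fire at the end of any of the first $\lfloor R_j/2\rfloor$ periods of the phase. Over these periods, $\|s\|/\Delta$ falls by at least $\frac34\lfloor R_j/2\rfloor$. Arguing as for (9), we get
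$$
R_{j+1}\le\tfrac58R_j+b' \tag{11}
$$
for a constant $b'$.

*Exponential moments.* We finish with a drift argument in the style of Hajek (1982). Choose $\lambda>0$ such that $\mathbb Ee^{2\lambda(b+\|w_0\|)}\le1+p/2$. Let $\mathcal A_j$ be the event that phase $j$ begins before $T$ and $U_i\le U$ for all $i<j$. This event is determined by $w_0,\dots,w_{j-1}$. Put $M_j=\mathbb E[1_{\mathcal A_j}e^{\lambda R_j}]$.

Use (11) for helpful samples and (9) for the others. Removing the helpful samples lowers the conditional expectation of $e^{2\lambda(b+\|w_j\|)}$ by at least $p$. Hence
$$
M_{j+1}\le(1-p/2)M_j+\mathbb E\big[1_{\mathcal A_j}e^{\lambda(5R_j/8+b')}\big]\le(1-p/4)M_j+O(1).
$$
So $\sup_jM_j\lesssim1$, and Markov's inequality gives $\mathbb P(\mathcal A_j,\ U_j>U)\lesssim e^{-\lambda U}$.

At most $T/\Delta$ phases begin before $T$. Taking $U$ to be a large constant times $\log(2T/(\delta\Delta))$ makes the total failure probability at most $\delta$. For large $C$, the proviso of the theorem implies (10) and makes $\Delta$ small. This proves the first claim.

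For the last claim, choose $F$ with $\mathbb P(\|f\|_L>F)\le\delta/2$. Apply the first claim conditionally on $f$, with $T=1$, $\Delta=c$ and failure probability $\delta/2$. ∎

## Appendix E. Proofs of Theorem 6 and Proposition 4

Take $x_r\equiv0$. Let $\mu^{(0)}$ be the initial model and put $x^0=0$. For $j\ge1$, let $\mu^{(j)}$ be the model after the $j$th update, whose new sample has input $x^j$ and noise $w_j$. The variables $w_1,w_2,\dots$ may be drawn in advance as an i.i.d. sequence. Define
$$
D_j=f(0)-\mu^{(j)}(x^j).
$$

Condition on $f$, the initial data and $w_1,\dots,w_{j-1}$. This determines whether update $j$ occurs, its input and the retained data. With $\Gamma$ as in Appendix C, the new label enters $\mu^{(j)}(x^j)$ with weight
$$
\langle\phi(x^j),\Gamma^{-1}\phi(x^j)\rangle\ge\frac1{N+\sigma_o^2}.
$$
Thus $D_j$ is conditionally Gaussian with standard deviation $\gtrsim1/N$. By Lemma 1, $D_0$ is Gaussian with standard deviation $\gtrsim N^{-1/2}$.

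For an integer $J\ge1$, let $\Omega$ be the event that

- $\|f\|_L\le F$ and $\|\mu^{(0)}\|_L\le F$, and
- the squares of the initial noise terms and of $w_1,\dots,w_J$ sum to at most $F^2(N+J)$.

By (A2) and Markov's inequality, a large constant $F$ ensures $\mathbb P(\mathcal E\cap\Omega)\ge(1-\delta)/2$.

The posterior mean minimizes $\sum_i(y_i-\mu(x_i))^2+\sigma_o^2\|\mu\|_{\mathcal H}^2$. Comparison with the zero function gives $\|\mu^{(j)}\|_{\mathcal H}\lesssim\sqrt{N+J}$ on $\Omega$ for $j\le J$. Suppose such a model acts during a subinterval of $[0,1]$ of length $\tau$. On $\mathcal E\cap\Omega$ we have $g=D_j+O(\sqrt{N+J}\,\varepsilon)$ there, and (A1) gives
$$
|D_j|\lesssim\big(\tau^{-1}+\sqrt{N+J}\big)\varepsilon. \tag{12}
$$

### E.1. Proof of Theorem 6

Put $L=\log(1/c)$ and $J=\lceil c^{-1/8}\rceil$. We may assume $\varepsilon\le cL$. Recall that $N\le c^{-1/2}$.

*Many updates are necessary.* Suppose fewer than $J$ updates occur at $t_0,\dots,t_{\bar k-2}$. Then some model $j<J$ acts during a subinterval of $[t_1,t_{\bar k}]$ of length at least $1/(2J)$. On $\mathcal E\cap\Omega$, (12) gives $|D_j|\lesssim c^{3/4}L$.

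The Gaussian densities above are $O(N)$. The probability that some $j<J$ satisfies this bound is therefore $O(JNc^{3/4}L)=O(c^{1/8}L)$. Let $\mathcal E'$ be the part of $\mathcal E\cap\Omega$ on which at least $J$ updates occur by $t_{\bar k-2}$. For small $c$, we conclude that
$$
\mathbb P(\mathcal E')\ge(1-\delta)/4.
$$

*Each update disturbs the plant.* In the first period of model $j\ge1$, the compensation equals $\mu^{(j)}(x^j)$. On $\mathcal E'$, (A1) therefore forces $|D_j|\lesssim\varepsilon/\Delta$ for all $1\le j\le J$.

Among intervals of a given length, a Gaussian law gives the most mass to the one centered at its mean. Conditioning successively, we obtain
$$
(1-\delta)/4\le\mathbb P\big(|\xi|\le CN\varepsilon/\Delta\big)^J,\qquad\xi\sim\mathcal N(0,1).
$$
Hence $\mathbb P(|\xi|>CN\varepsilon/\Delta)\lesssim1/J$, which requires $N\varepsilon/\Delta\gtrsim\sqrt L$. Since $\Delta=cN^2$,
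$$
\varepsilon\gtrsim cN\sqrt L. \tag{13}
$$
This proves the bound on $e_{\rm event}$.

*Oldest-first deletion cannot survive a bad run.* By (13) and $\varepsilon\le cL$, we have $N\lesssim\sqrt L$. Put
$$
a=F+(1+\sigma_o^2)(F+2),\qquad e^{-\lambda}=\mathbb P(a\le w_1\le a+1),\qquad R=\lfloor L/(16\lambda)\rfloor.
$$
Then $R\ge2N$ for small $c$. Form $\lfloor J/R\rfloor$ disjoint blocks of $R$ consecutive terms from $w_1,\dots,w_J$. Each block lies entirely in $[a,a+1]$ with probability at least $c^{1/16}$, independently of the others. Since $c^{1/16}J/R\to\infty$, some block does so with probability tending to one. In particular, this happens for some outcome in $\mathcal E'$.

Fix such an outcome. After each of the last $R-N+1$ updates of the block, all stored samples come from the block, because deletion is oldest-first. Their labels lie in $[a-F,a+F+1]$. By (A4), these models satisfy
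$$
\mu^{(j)}(x)\ge\frac{a-F}{1+\sigma_o^2}-O(N\varepsilon^2)\ge F+1\qquad\text{for }\|x\|\le\varepsilon.
$$
Thus $g\le-1$ during at least $R/2$ consecutive periods in $[0,1]$. By (A1), $\varepsilon\gtrsim R\Delta\gtrsim cL$. ∎

### E.2. Proof of Proposition 4

Take $J=1$. On $\mathcal E$, once one update has occurred, the posterior variance at all states with $\|x\|\le\varepsilon$ is at most
$$
\frac{\sigma_o^2}{1+\sigma_o^2}+O(\varepsilon^2)<\sigma_o^2
$$
for small $\varepsilon$. No second update occurs in $[0,1]$. Hence $\mu^{(0)}$ or $\mu^{(1)}$ acts during an interval of length at least $1/4$.

On $\mathcal E\cap\Omega$, the first case gives $|D_0|\lesssim\varepsilon$, by (A1) and $\|\mu^{(0)}\|_L\le F$. This has probability $O(\sqrt N\varepsilon)$.

The second case gives $|D_1|\lesssim\sqrt N\varepsilon$ by (12). The new label has weight $v/(v+\sigma_o^2)$, where $v$ is the posterior variance at $x^1$ given the retained data. Deletion can only increase the variance, so $v\ge\sigma_o^2$ and the weight is at least $1/2$. This case therefore also has probability $O(\sqrt N\varepsilon)$.

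It follows that $(1-\delta)/2\lesssim\sqrt N\varepsilon$, and so $\varepsilon\gtrsim N^{-1/2}\ge c^{1/4}$. ∎
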